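\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered,noend]{algorithm2e}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\X}{\mathcal{X}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\fs}{f^{\star}}
\newcommand{\zs}{z^{\star}}
\newcommand{\js}{j^{\star}}
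\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\corr}{corr}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\fat}{fat}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Ln}{Ln}

\title{A Short Proof for Agnostic Boosting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Da Cunha, H{\o}gsgaard, Paudice and Sun showed that every non-trivial agnostic weak learner can be boosted with nearly optimal sample complexity, even when its hypotheses are real-valued and its advantage is unknown.
We give a short proof of their theorem from textbook tools.
The algorithm sorts the re-labelings of half of the sample by margin and validates on the other half, charging each candidate for its position in the list.
This makes their filtering stage and their $\ell_\infty$ covering argument unnecessary.
The one entropy estimate that remains is derived from Sauer's lemma in a few lines.
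The resulting bound is slightly stronger: the exponent of the logarithm drops from $3/2$ to $1$, and a $\ln\ln m$ term disappears.
\end{abstract}

\section{Introduction}\label{sec:intro}

Boosting builds an accurate classifier out of calls to a learner that is only a little better than a coin toss \citep{Schapire90}.
In the \emph{realizable} setting, the labels come from a function in a class $\F\subseteq\{\pm1\}^\X$, and the error can be driven to zero.
In the \emph{agnostic} setting, where boosting was first studied by \citet{BLM01}, the examples follow an arbitrary distribution $\D$ on $\X\times\{\pm1\}$, and the aim is to compete with the best $\fs\in\F$.
Performance is measured by
\[
  \err_\D(h)=\Prob_{(x,y)\sim\D}[h(x)\ne y]
  \qquad\text{or}\qquad
  \corr_\D(h)=\E_{(x,y)\sim\D}[y\,h(x)],
\]
which for binary $h$ are related by $\corr_\D(h)=1-2\err_\D(h)$.
We work with the weak learners of \citet{CHPS25}; see also \citet{GS24}.

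\begin{definition}[Agnostic Weak Learner]\label{def:weak}
Fix $\gamma,\eps_0,\delta_0\in[0,1]$, $m_0\in\mathbb{N}$, a reference class $\F\subseteq\{\pm1\}^\X$ and a base class $\HH\subseteq[-1,1]^\X$.
A map $\W\colon(\X\times\{\pm1\})^*\to\HH$ is a \emph{$(\gamma,\eps_0,\delta_0,m_0,\F,\HH)$ agnostic weak learner} if every distribution $\Q$ on $\X\times\{\pm1\}$ satisfies
\[
  \Prob_{T\sim\Q^{m_0}}\Bigl[\corr_\Q(\W(T))\ge\gamma\sup_{f\in\F}\corr_\Q(f)-\eps_0\Bigr]\ge1-\delta_0 .
\]
\end{definition}

Their main theorem says that such a learner can be boosted as soon as $\gamma>\eps_0$ and $\delta_0<1$.
We prove it in the following form, where $\Ln(x)=\ln\max\{x,e\}$ and $\fat$ is the fat-shattering dimension (Section~\ref{sec:notation}).

\begin{theorem}\label{thm:main}
There is a universal constant $C$ with the following property.
Let $\W$ be a $(\gamma,\eps_0,\delta_0,m_0,\F,\HH)$ agnostic weak learner with $\theta=\gamma-\eps_0>0$ and $\delta_0<1$.
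Fix $\delta\in(0,1)$, $m\ge2$, a distribution $\D$ on $\X\times\{\pm1\}$, and any $\fs\in\F$.
With probability at least $1-\delta$ over $S\sim\D^m$, Algorithm~\ref{alg:main} on input $(S,\W,\delta,m_0)$ returns $v\in\conv(\HH)$ with
\[
  \corr_\D(\sign(v))\ge\corr_\D(\fs)-\sqrt{C\,(1-\corr_\D(\fs))\,\beta}-C\beta ,
\]
where\footnote{The first term of $\beta$ is read as $0$ when $\hat d=0$. For $\hat d=\infty$ there is nothing to prove.}
\[
  \beta=\frac{\hat d}{\theta^2m}\Ln\Bigl(\frac{\theta^2m}{\hat d}\Bigr)+\frac1m\ln\frac e\delta
  \qquad\text{and}\qquad
  \hat d=\fat_{\theta/128}(\HH).
\]
\end{theorem}

Theorem~1.3 of \citet{CHPS25} has $\Ln^{3/2}$ in place of $\Ln$, and $\ln(\ln(m)/\delta)$ in place of $\ln(e/\delta)$.
It follows from Theorem~\ref{thm:main}, because $\Ln\ge1$ and $\ln(e/\delta)\le11\ln(\ln(m)/\delta)$ for $m\ge3$, the smallest sample their algorithm accepts.
The other features of their result are also kept.
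The output is a voting classifier, and the algorithm is told none of $\gamma$, $\eps_0$, $\hat d$, $\F$ and $\HH$.
Like theirs, it takes exponential time.
Their lower bound is a separate result, which we do not revisit.

The original proof splits the sample in three.
It runs a modified \textsc{AdaBoost} on every re-labeling of the first part, filters the outputs on the second part over a grid of margins, and validates on the third.
The filter needs a generalization bound for voting classifiers with arbitrary empirical margin loss.
That bound is the bulk of the work, and it rests on two entropy theorems of \citet{RV06}, one in $\ell_\infty$ and one in $\ell_2$.
Two observations let us do without it.

The first is that \emph{no filter is needed}.
By Sauer's lemma, few re-labelings can be fitted with margin $\theta$, and the one given by $\fs$ is among them.
It therefore appears early when the re-labelings are sorted by margin, and sorting does not require knowing $\theta$.
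A union bound weighted by position then handles the whole list, and only classifiers with \emph{zero} empirical margin loss need a margin bound.

The second is that \emph{Sauer's lemma also bounds packing numbers in terms of the fat-shattering dimension}.
We compare the functions of a packing with random thresholds and discard every function that comes close to one of them.
Almost all functions may be lost, but about the square root of their number remain, and this is enough.

The proof is complete given the four textbook facts in Section~\ref{sec:notation}.
It cites no theorem about margins, covering numbers or the fat-shattering dimension.

\subsection{Related Works}\label{sec:related}

The closest work is \citet{CHPS25}.
We keep their starting point, which is the reduction of \citet{HKLM24}: learn from the re-labelings of one sample and choose among the results on another.
Our Lemma~\ref{lem:hull}, on the dimension of a convex hull, is also a statement of theirs.
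We prove it again without the entropy theorem they use, keeping their route through Rademacher averages, which follows \citet{LR22}.

\citet{CHP26} give a faster algorithm, from which we borrow the device of calling $\W$ on all short tuples from half of the sample.
Their analysis does not recover the theorem above.
It is restricted to binary $\HH$, the algorithm is given $\theta$, and the bound has further logarithmic factors.
The optimal agnostic learners of \citet{MQZ26} for VC classes and of \citet{Zou26} for partial concept classes are built from a known class, whereas here only $\W$ is available.

\citet{Hog26} proved a tight bound for votes of binary hypotheses with zero empirical margin loss, using a small ghost sample on which the classifier always errs.
Our proof of Lemma~\ref{lem:margin} is his argument, which works equally well for real values.
It does not apply to the original filter, where the empirical loss is positive.
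Ranking is what makes it sufficient.

Obtaining margins from the minimax theorem is due to \citet{FS96}.
Charging a hypothesis for its index is a form of Occam's razor \citep{BEHW87}, and counting the labelings whose margin is at least as good as a given one is in the spirit of the luckiness framework of \citet{SBWA98}.

The packing bound of Lemma~\ref{lem:packing} is known: up to constants it follows from the stronger $\ell_2$ theorem of \citet{MV03}.
See \citet{BKP97} for an earlier $\ell_1$ bound and \citet{AHMW26} for bounds at the optimal scale.
Our proof adapts the random sampling argument of \citet{Dudley78}, which \citet{Pollard84} and \citet{Haussler92} used with random thresholds for the pseudo-dimension.
What we add is the discarding step, which we have not seen used for this purpose.

\section{Additional Notations}\label{sec:notation}

As in \citet{CHPS25}, the space $\X$ is countable and $\sign(0)=1$.
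We write $\conv(\HH)$ for the set of finite convex combinations of members of $\HH$.
The loss of $v\colon\X\to\R$ is $\Loss_\D(v)=\Prob_{(x,y)\sim\D}[y\,v(x)\le0]$, so $\err_\D(\sign(v))\le\Loss_\D(v)$.
For a sequence $S$, $\Loss_S$ is the corresponding empirical loss.

A \emph{test} is a pair $(x,r)\in\X\times\R$.
A function $g$ \emph{realizes the pattern $b\in\{\pm1\}^k$ with margin $\alpha>0$} on the tests $(x_1,r_1),\dots,(x_k,r_k)$ if
\[
  b_i\,(g(x_i)-r_i)\ge\alpha\qquad\text{for all } i\in[k].
\]
For a non-empty class $\G\subseteq\R^\X$, let $\Pi_\alpha(\G,k)\ge1$ be the largest number of patterns that its members realize with margin $\alpha$ on one sequence of at most $k$ tests.
The dimension $\fat_\alpha(\G)$ is the largest $k$ such that they realize all $2^k$ patterns on some $k$ tests.

We use the following standard results.

\begin{fact}[Sauer's lemma]\label{fact:sauer}
If $\fat_\alpha(\G)\le d$, then $\Pi_\alpha(\G,k)\le\sum_{i\le d}\binom ki\le t^{-d}e^{tk}$ for all $t\in(0,1]$.
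\end{fact}

This is the ordinary lemma of \citet{Sauer72}, since the patterns realized on fixed tests form a set of sign vectors of VC dimension at most $d$.
The last inequality holds because $t^d\sum_{i\le d}\binom ki\le(1+t)^k$.

\begin{fact}[Minimax theorem]\label{fact:minimax}
For a finite real matrix $A$, we have $\max_p\min_i(Ap)_i=\min_q\max_j(q^{\top}A)_j$, where $p$ and $q$ range over probability vectors.
\end{fact}

\begin{fact}[Chernoff bound]\label{fact:chernoff}
If $\hat p$ is the mean of $n$ independent Bernoulli$(p)$ variables, then $\Prob\bigl[\,|\sqrt{\hat p}-\sqrt p|>s\,\bigr]\le2e^{-ns^2}$ for all $s>0$.
\end{fact}

This form is due to \citet{Okamoto59}.
It follows from the usual bound $e^{-n\,\mathrm{KL}(q\|p)}$ on the tail beyond $q$, since $\mathrm{KL}(q\|p)\ge(\sqrt q-\sqrt p)^2$.

\begin{fact}[Finite maximal inequality; \citealp{Massart00}]\label{fact:max}
Let $U\subseteq\R^n$ be finite, with $\frac1n\sum_iu_i^2\le s$ for all $u\in U$, and let $\sigma$ be uniform on $\{\pm1\}^n$.
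Then $\E\max_{u\in U}\frac1n\sum_i\sigma_iu_i\le\sqrt{2s\ln|U|/n}$.
\end{fact}

\section{Our argument}\label{sec:argument}

We fix the setting of Theorem~\ref{thm:main} and put
\[
  n=\lfloor m/2\rfloor,\qquad
  M=\Pi_{\theta/2}(\conv(\HH),m),\qquad
  \lambda=\frac1n\ln\frac{8M^2}{\delta}.
\]
The numbers $M$ and $\lambda$ appear only in the analysis, which has four steps.
\begin{itemize}
\item The re-labeling given by $\fs$ yields a candidate with loss at most $\err_\D(\fs)+e\lambda$.
\item This candidate is among the first $M$ in the sorted list.
\item Validation finds a candidate that is almost as good.
\item Finally, $\lambda=O(\beta)$.
\end{itemize}
Lemmas~\ref{lem:margin} and~\ref{lem:hull} are proved in the appendices, and everything else is proved in this section.

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{Agnostic boosting by ranking}\label{alg:main}
\KwIn{Sample $S$ of size $m$, weak learner $\W$, its sample size $m_0$, confidence $\delta$}
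Let $S_1=((x_i,y_i))_{i=1}^n$ be the first $n=\lfloor m/2\rfloor$ examples, and $S_2$ the next $n$\;
$\B\gets\bigl\{\W(T):T\in(\{x_1,\dots,x_n\}\times\{\pm1\})^{m_0}\bigr\}$\;
\ForEach{$z\in\{\pm1\}^n$}{
  $\mu(z)\gets\max_{v\in\conv(\B)}\min_{i\in[n]}z_iv(x_i)$, and let $v_z$ attain the maximum\;
}
Sort the labelings $z$ by decreasing $\mu(z)$, and let $v_1,\dots,v_{2^n}$ be the $v_z$ in that order\;
\Return the $v_j$ minimizing $\sqrt{\Loss_{S_2}(v_j)}+s_j$, where $s_j=\sqrt{\ln(8j^2/\delta)/n}$\;
\end{algorithm}

The set $\B$ is finite, so each $v_z$ is the solution of a linear program.
Ties are broken by a fixed rule, so the list $v_1,\dots,v_{2^n}$ depends only on $S_1$.

\subsection{Reducing to the realizable setting}

Let $\zs=(\fs(x_1),\dots,\fs(x_n))$, and let $\js$ be its position in the sorted list.

\begin{lemma}\label{lem:minimax}
For every $S_1$ we have $\mu(\zs)\ge\theta$.
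\end{lemma}

\begin{proof}
Let $\Q$ be any distribution on the examples $(x_i,\zs_i)$, $i\in[n]$.
Then $\corr_\Q(\fs)=1$.
Since $\delta_0<1$, Definition~\ref{def:weak} gives at least one tuple $T$ of $m_0$ of these examples with $\corr_\Q(\W(T))\ge\theta$, and $\W(T)\in\B$.
Now apply Fact~\ref{fact:minimax} to the matrix $(\zs_ih(x_i))_{i\in[n],\,h\in\B}$.
\end{proof}

A classifier with a margin on the whole sample generalizes (Appendix~\ref{app:margin}).

\begin{lemma}\label{lem:margin}
Let $\Q$ be a distribution on $\X\times\{\pm1\}$.
With probability at least $1-\delta/2$ over $((x_i,y_i))_{i=1}^n\sim\Q^n$, every $v\in\conv(\HH)$ with $\min_iy_iv(x_i)\ge\theta$ has $\Loss_\Q(v)\le e\lambda$.
\end{lemma}

Take $\Q$ to be the law of $(x,\fs(x))$ for $(x,y)\sim\D$, so that $((x_i,\zs_i))_{i=1}^n\sim\Q^n$.
If $y\,v(x)\le0$, then $\fs(x)\ne y$ or $\fs(x)v(x)\le0$.
The two lemmas therefore give, with probability at least $1-\delta/2$ over $S_1$,
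\begin{equation}\label{eq:good}
  \Loss_\D(v_{\js})\le\err_\D(\fs)+\Loss_\Q(v_{\js})\le\err_\D(\fs)+e\lambda .
\end{equation}

\subsection{Ranking the hypotheses}

Each of the first $\js$ labelings $z$ has $\mu(z)\ge\mu(\zs)\ge\theta$.
So $v_z$ realizes the pattern $z$ with margin $\theta$, and hence with margin $\theta/2$, on the tests $(x_1,0),\dots,(x_n,0)$.
There are at most $M$ such patterns.
Thus, for every $S_1$,
\begin{equation}\label{eq:rank}
  \js\le M\qquad\text{and so}\qquad s_{\js}\le\sqrt\lambda .
\end{equation}

\subsection{Selecting the final classifier}

We can now state the guarantee in terms of errors.

\begin{theorem}\label{thm:error}
With probability at least $1-\delta$ over $S\sim\D^m$, the output $v$ of Algorithm~\ref{alg:main} satisfies
\[
  \sqrt{\Loss_\D(v)}\le\sqrt{\err_\D(\fs)}+4\sqrt\lambda .
\]
\end{theorem}

\begin{proof}
The list is independent of $S_2$.
By Fact~\ref{fact:chernoff}, except with probability $\sum_j\delta/(4j^2)<\delta/2$,
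\[
  \Bigl|\sqrt{\Loss_{S_2}(v_j)}-\sqrt{\Loss_\D(v_j)}\Bigr|\le s_j\qquad\text{for all } j.
\]
Suppose that this and \eqref{eq:good} both hold, and let $v=v_j$ be the output.
By the choice of $j$,
\[
  \sqrt{\Loss_\D(v_j)}
  \le\sqrt{\Loss_{S_2}(v_j)}+s_j
  \le\sqrt{\Loss_{S_2}(v_{\js})}+s_{\js}
  \le\sqrt{\Loss_\D(v_{\js})}+2s_{\js}.
\]
By \eqref{eq:good} and \eqref{eq:rank}, the right side is at most $\sqrt{\err_\D(\fs)}+(\sqrt e+2)\sqrt\lambda$.
\end{proof}

\subsection{Counting the patterns}

To bound $M$ we pass from $\conv(\HH)$ to $\HH$ (Appendix~\ref{app:hull}).

\begin{lemma}\label{lem:hull}
There is a universal constant $K$ such that $\fat_\rho(\conv(\HH))\le K\fat_{\rho/64}(\HH)/\rho^2$ for all non-empty $\HH\subseteq[-1,1]^\X$ and $\rho\in(0,1]$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:hull}, $\fat_{\theta/2}(\conv(\HH))\le4K\hat d/\theta^2$.
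If $\hat d=0$, then Fact~\ref{fact:sauer} gives $M=1$.
Otherwise, we apply it with $t=\min\{1,\hat d/(\theta^2m)\}$ and get
\[
  \ln M\le\frac{4K\hat d}{\theta^2}\ln\frac1t+tm\le(4K+1)\frac{\hat d}{\theta^2}\Ln\Bigl(\frac{\theta^2m}{\hat d}\Bigr).
\]
As $n\ge m/3$, in both cases $\lambda$ is at most a universal constant times $\beta$.
Squaring the bound of Theorem~\ref{thm:error} gives
\[
  \err_\D(\sign(v))\le\Loss_\D(v)\le\err_\D(\fs)+8\sqrt{\err_\D(\fs)\,\lambda}+16\lambda .
\]
It remains to substitute $\err_\D=(1-\corr_\D)/2$ for the binary classifiers $\sign(v)$ and $\fs$.
\end{proof}

\section{Conclusion and Future Work}\label{sec:conclusion}

The agnostic boosting theorem comes down to counting the patterns that a class realizes with a margin.
This count bounds the rank of the good candidate, its generalization error, and the packing numbers of the base class.
The argument leaves one logarithmic factor, so it does not settle the conjecture of \citet{CHPS25} that all of them can be removed.
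It would also be interesting to combine ranking with the algorithm of \citet{CHP26}, so as to obtain their running time without knowing $\theta$.

\appendix

\section{Margin bound}\label{app:margin}

The following is the ghost sample argument of \citet{Hog26}.

\begin{proof}[Proof of Lemma~\ref{lem:margin}]
Let $k=\lceil\ln(2M/\delta)\rceil$, so that $1\le k\le n\lambda$.
We may assume $k\le n$, since otherwise $e\lambda>1$.
Draw $k$ further independent examples from $\Q$.
Call $I\subseteq[n+k]$ \emph{separable} if some $v\in\conv(\HH)$ has
\[
  y_iv(x_i)\le0\ \text{ for } i\in I
  \qquad\text{and}\qquad
  y_iv(x_i)\ge\theta\ \text{ for } i\notin I.
\]
On the $n+k\le m$ tests $(x_i,y_i\theta/2)$, such a $v$ realizes with margin $\theta/2$ the pattern that equals $-y_i$ on $I$ and $y_i$ elsewhere.
Hence at most $M$ sets are separable.
By symmetry, all sets of size $k$ are separable with the same probability $q$, so
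\[
  q\le M\Big/\binom{n+k}{k}\le M(k/n)^k .
\]
Let $p$ be the probability that the conclusion of the lemma fails for the first $n$ examples.
When it fails, fix a witness $v$ that depends only on these examples.
Since $\Loss_\Q(v)>e\lambda\ge ek/n$, with conditional probability at least $(ek/n)^k$ all $k$ new examples have $y_iv(x_i)\le0$.
In that case $\{n+1,\dots,n+k\}$ is separable.
Thus $p\,(ek/n)^k\le q$, which gives $p\le Me^{-k}\le\delta/2$.
\end{proof}

\section{Dimension of the convex hull}\label{app:hull}

In this section $x_1,\dots,x_n$ are arbitrary points, unrelated to the sample.
We write $\|g\|=\frac1n\sum_i|g(x_i)|$, and call a set of functions \emph{$\eps$-separated} if $\|g-h\|>\eps$ for all distinct members $g,h$.
We first bound the size of such sets, and then deduce Lemma~\ref{lem:hull} by chaining \citep{Dudley67}.

\begin{lemma}\label{lem:packing}
Let $\HH\subseteq[-1,1]^\X$ have $\fat_\alpha(\HH)=d$ with $1\le d<\infty$, and let $16\alpha\le\eps\le2$.
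Then every $\eps$-separated $P\subseteq\HH$ has $|P|\le(16/\eps)^{4d}$.
\end{lemma}

\begin{proof}
We may assume that $N=|P|$ is finite and positive.
Put $t=\eps/16\in[\alpha,1/8]$.
Draw $k$ independent tests $(x_i,r)$, each with $i$ uniform in $[n]$ and, independently, $r$ uniform in $[-1,1]$.
The \emph{answer} of $h$ to a test is $\sign(h(x_i)-r)$.
Keep $h\in P$ if
\begin{itemize}
\item[(a)] $|h(x_i)-r|\ge\alpha$ on all $k$ tests, and
\item[(b)] no other member of $P$ gives the same $k$ answers as $h$.
\end{itemize}
Condition (a) holds with probability at least $(1-\alpha)^k\ge e^{-2tk}$.
Distinct $g,h\in P$ answer one test differently with probability $\|g-h\|/2>8t$, so (b) fails with probability at most $Ne^{-8tk}$.
The kept functions realize distinct patterns with margin $\alpha$.
Comparing their expected number with Fact~\ref{fact:sauer},
\[
  N\bigl(e^{-2tk}-Ne^{-8tk}\bigr)\le t^{-d}e^{tk},
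  \qquad\text{that is,}\qquad
  N\bigl(1-Ne^{-6tk}\bigr)\le t^{-d}e^{3tk}.
\]
Take the least $k$ with $e^{6tk}\ge2N$.
Since $6t\le1$, we have $e^{6tk}\le2eN$, and so $N/2\le t^{-d}\sqrt{2eN}$.
Therefore $N\le8e\,t^{-2d}\le t^{-4d}$, where we used $t^{-2d}\ge64$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hull}]
Let $\alpha=\rho/64$ and $d=\fat_\alpha(\HH)$, which we may assume is finite.
Suppose that $\conv(\HH)$ realizes all patterns with margin $\rho$ on $(x_1,r_1),\dots,(x_n,r_n)$, where $n\ge1$.
Then $\HH$ has a member with $h(x_1)\ge r_1+\rho$ and one with $h(x_1)\le r_1-\rho$, so $d\ge1$.

For $\sigma\in\{\pm1\}^n$, write $\langle\sigma,g\rangle=\frac1n\sum_i\sigma_ig(x_i)$.
A function $v\in\conv(\HH)$ realizing $\sigma$ has $\langle\sigma,v\rangle\ge\rho+\frac1n\sum_i\sigma_ir_i$.
By linearity, so does some $h_\sigma\in\HH$.
For uniform $\sigma$ this gives $\E\langle\sigma,h_\sigma\rangle\ge\rho$.

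Let $\eps_j=2^{1-j}$, and choose $J$ with $16\alpha=\rho/4<\eps_J\le\rho/2$.
For $0\le j\le J$, let $P_j$ be a maximal $\eps_j$-separated subset of $\HH$.
Lemma~\ref{lem:packing} gives $\ln|P_j|\le4d(j+3)$, and $|P_0|=1$ because all distances are at most $2$.
By maximality there are maps $\pi_j\colon\HH\to P_j$ with $\|h-\pi_j(h)\|\le\eps_j$.
Put $g_J=\pi_J(h_\sigma)$ and $g_{j-1}=\pi_{j-1}(g_j)$ for $j=J,\dots,1$, so that
\[
  h_\sigma=g_0+\sum_{j=1}^J(g_j-g_{j-1})+(h_\sigma-g_J).
\]
The function $g_0$ does not depend on $\sigma$, so $\E\langle\sigma,g_0\rangle=0$.
Also $\langle\sigma,h_\sigma-g_J\rangle\le\eps_J\le\rho/2$.
The difference $g_j-g_{j-1}$ is determined by $g_j$, so it ranges over at most $|P_j|$ functions.
Its values lie in $[-2,2]$, so its mean square on $x_1,\dots,x_n$ is at most $2\eps_{j-1}=2^{3-j}$.
Applying Fact~\ref{fact:max} to each $j$,
\[
  \rho\le\E\langle\sigma,h_\sigma\rangle\le\frac\rho2+8\sqrt{\frac dn}\,\sum_{j\ge1}\sqrt{(j+3)\,2^{-j}} .
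\]
The series converges, so $n\le Kd/\rho^2$ for a universal constant $K$.
\end{proof}

\end{document}
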